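# Distributional Implications of Present-and-Past Exogeneity for Multivariate Dynamic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Present-and-past exogeneity is the textbook condition that allows both serially correlated errors and feedback from errors to regressors. We ask which vector autoregressions (VARs) for regressors and errors satisfy it, and find that it restricts the distribution of the i.i.d. innovations. Suppose first that the last VAR coefficient matrix is nonsingular. Feedback must then pass through the time-reversed innovation of the error, and it violates the condition behind Durbin regression. For lag orders above one and almost all admissible coefficients, present-and-past exogeneity holds if and only if the error innovation is normal and independent of the rest of the regressor innovation. If the innovations are generated by independent non-normal shocks, or are infinitely divisible with no normal linear combination, the condition is equivalent to strict exogeneity. For arbitrary coefficient matrices, we give necessary and sufficient conditions under multivariate $t$ innovations and under independent shocks with unrelated laws. In both cases, the condition implies the one that justifies GLS. Examples show that the restrictions cannot simply be dropped.

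**Keywords:** Exogeneity; Durbin Regression; GLS; Non-Gaussian VAR; Characterization of the Normal Distribution

## 1 Introduction

The choice between OLS and GLS in a time-series regression depends on the exogeneity condition one is willing to assume. In the textbook account (Stock and Watson, 2019), the error has mean zero given present and past regressors. It may be serially correlated, and it may affect future regressors. OLS is then consistent while GLS need not be, so OLS with robust standard errors is recommended.

Recent studies reach the opposite recommendation. Perron and González-Coya (2026) and Baillie et al. (2024) impose exogeneity on innovations, and show that GLS and Durbin regression can be consistent when OLS is not. Moriya and Noda (2026) place both approaches in a multiple-equation system whose regressors and errors follow a joint VAR with i.i.d. innovations. They work with three nested conditions: block diagonality ($BD$), GLS exogeneity ($GEXOG$) and error block diagonality ($EBD$).

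Present-and-past exogeneity is the one condition that Moriya and Noda do not translate into restrictions on the VAR. Their Remark 3 shows by two examples that it cuts across the hierarchy. The first example has serially independent errors. The second, which lies outside $GEXOG$, has normal innovations with variances $11/12$ and $13/12$. This raises a question: is normality a convenience in that example, or does the textbook condition force it? We show that normality is forced, and that this is an instance of a general phenomenon.

Our contributions are as follows. First, we find all VARs with a nonsingular last coefficient matrix that satisfy the covariance version of the condition. They meet $EBD$ only in $BD$, and no estimator is consistent under both the textbook condition and $EBD$. Second, we show that the textbook condition makes the persistent part of the error exactly Gaussian, provided that every shock reaches the regressors and none imitates another with a delay. Nothing is assumed about the innovation law beyond finite variance. Third, for two standard classes of non-normal laws we remove the proviso, and obtain conditions under which the textbook condition is nested between $BD$ and $GEXOG$ or reduces to strict exogeneity. Last, for one equation and one regressor, we determine the innovation laws for which it can hold outside $GEXOG$.

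Section 2 states the results and Section 3 gives examples. Section 4 discusses multifactor models, and Section 5 concludes. Proofs are in the Appendix.

### Related literature

Two strands of literature are relevant. The first concerns exogeneity in time series. Overlapping forecast errors (Hansen and Hodrick, 1980) are the leading example of serial correlation combined with feedback. Hayashi and Sims (1983) observed that filtering the error forward preserves its orthogonality to predetermined variables. The time-reversed innovation below is their filtered error, so the sufficiency half of Theorem 1 is essentially their observation. To our knowledge, the necessity results are new.

The second strand concerns characterizations of the normal law by regression properties (Kagan, Linnik and Rao, 1973). Our Lemma 2 is the differencing argument of that literature, in the multivariate form associated with Ghurye and Olkin (1962). In time series, non-normality reveals the direction of time (Weiss, 1975) and identifies structural shocks (Lanne, Meitz and Saikkonen, 2017; Gouriéroux, Monfort and Renne, 2020).

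The closest results are those of Rosenblatt (2000, Section 5.4) and Chen, Choi and Escanciano (2017). Under conditions on higher cumulants, they show that the Wold innovation of a noninvertible process with independent non-normal shocks is not a martingale difference. There, one conditions on the past of the whole process. Here, one conditions on the regressors alone, so there are more shocks than conditioning variables. This permits non-normal solutions, which we exhibit. We also use no cumulants, and Theorems 2 and 4 allow dependence among the components of the innovation.

## 2 Model and Results

### 2.1 Setup

Consider $N$ equations with $k$ common regressors,
$$y_t=\alpha+Bx_t+u_t,\qquad \mathbb E[u_t]=0,\quad \mathbb E[x_t]=\mu_x .$$
Put $m=k+N$. Except when discussing $\alpha$, we take $x_t$ to be centered.

**Assumption 1.** The process $w_t=(x_t',u_t')'$ is the stationary solution of
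$$\Psi(L)w_t=\varepsilon_t,\qquad \Psi(z)=I_m-\sum_{j=1}^p\Psi_jz^j,$$
where $p\ge1$ and $\det\Psi(z)\ne0$ for $|z|\le1$. The innovations $\varepsilon_t=(\varepsilon_{x,t}',\varepsilon_{u,t}')'$ are i.i.d. with mean zero and positive definite covariance matrix $\Sigma$.

Moriya and Noda (2026) also assume higher moments and independence of $\varepsilon_{x,t}$ and $\varepsilon_{u,t}$. We do not, because we want to compare that restriction with the textbook condition.

Subscripts $x$ and $u$ denote blocks. We call the VAR *regular* if $\det\Psi_p\ne0$. Let $P(z)=\sum_jP_jz^j$ and $Q(z)=\sum_jQ_jz^j$ be the first $k$ and last $N$ rows of $\Psi(z)^{-1}$, so that
$$x_t=\sum_{j\ge0}P_j\varepsilon_{t-j},\qquad u_t=\sum_{j\ge0}Q_j\varepsilon_{t-j}.\tag{1}$$

We use the following conditions.

- Present-and-past exogeneity ($PP$): $\mathbb E[u_t\mid x_t,x_{t-1},\ldots]=0$.
- Its covariance version ($CPP$): $\mathbb E[u_tx_{t-h}']=0$ for all $h\ge0$.
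- Strict exogeneity: $\mathbb E[u_t\mid x_s,\ s\in\mathbb Z]=0$.
- $EBD$: $\Sigma_{xu}=0$.
- $GEXOG$: $EBD$ and $\Psi_{ux}(z)\equiv0$.
- $BD$: $GEXOG$ and $\Psi_{xu}(z)\equiv0$.

$PP$ implies $CPP$, and the two coincide for normal innovations.

### 2.2 Covariance restrictions and the inconsistency of the Durbin estimator

Let $\nu_t$ be the residual from the linear projection of $u_t$ on $u_{t+1},\ldots,u_{t+p}$, and let $\Sigma_\nu$ be its covariance matrix, which is positive definite. Define
$$\eta_t=\varepsilon_{x,t}-\Sigma_{xu}\Sigma_{uu}^{-1}\varepsilon_{u,t}.$$

**Theorem 1 (Form of the feedback).** *Suppose Assumption 1 holds and the VAR is regular. Then $CPP$ holds if and only if, for some $k\times N$ matrix $C$,*
$$\Psi_{uu}(L)u_t=\varepsilon_{u,t},\qquad \Psi_{xx}(L)x_t=C\nu_{t-p}+\eta_t .\tag{2}$$
*In that case $\Sigma_{xu}=-C\Sigma_\nu\Psi_{uu,p}'$. Consequently, $CPP$ and $EBD$ hold together if and only if $BD$ holds.*

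*Proof.* See Appendix A.1.

Any stable regular $\Psi_{xx}$ and $\Psi_{uu}$, any $C$, and any uncorrelated $\eta_t$ and $\varepsilon_{u,t}$ with nonsingular covariances define a regular VAR($p$) through (2). Thus $CPP$ adds $kN$ parameters to $BD$ among regular VARs, whatever the lag order.

**Corollary 1.** *Consider (2) with $C\neq0$ and normal innovations, and put $\Delta=\Sigma_{ux}\Sigma_{xx}^{-1}\ne0$. The same law of $\{(x_t,y_t)\}$ satisfies $PP$ with parameter $(\alpha,B)$ and satisfies $EBD$, with independent innovation blocks, with parameter $(\alpha-\Delta\mu_x,\,B+\Delta)$. Hence no estimator is consistent under both conditions.*

*Proof.* See Appendix A.1.

By Theorem 2 of Moriya and Noda (2026), under its rank conditions, the generalized Durbin estimator converges to the second parameter. OLS converges to the first. The gap can be large. If $k=N=p=1$, $\Psi_{uu,1}=0.5$, $C=1$, and $\eta_t$ and $\varepsilon_{u,t}$ have unit variance, then $\Delta=-0.4$.

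### 2.3 Present-and-past exogeneity as a characterization of normality

The response of the regressors to an innovation $e\in\mathbb R^m$ is $P(z)e$. The next assumption says that every nonzero innovation eventually moves the regressors, and that no response is an exact delayed copy of another.

**Assumption 2 (No echo).** If $P(z)e\equiv z^dP(z)\tilde e$ for some integer $d\ge1$ and $e,\tilde e\in\mathbb R^m$, then $e=\tilde e=0$.

This restricts the coefficients only.

**Theorem 2 (Normality).** *Suppose Assumption 1 holds.*

**(i)** *Under Assumption 2 and $PP$, the vectors $Q_j\varepsilon_t$, $j\ge2(m-1)p$, are jointly normal. Hence $u_t$ is the sum of a finite moving average and a Gaussian process.*

**(ii)** *If the VAR is regular and Assumption 2 holds, then $PP$ holds if and only if (2) holds, $\varepsilon_{u,t}$ is normal, and $\varepsilon_{u,t}$ is independent of $\eta_t$.*

**(iii)** *For $p\ge2$, the systems (2) satisfy Assumption 2 for every $\Psi_{xx}$ and Lebesgue-almost every $(\Psi_{uu,1},\ldots,\Psi_{uu,p},\Sigma_{uu},C)$.*

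*Proof.* See Appendix A.3.

Parts (ii) and (iii) apply when $k=1$ and $N$ is large. A conditional mean restriction involving one regressor then forces the errors of all $N$ equations to be jointly Gaussian. The law of $\eta_t$ remains arbitrary.

Assumption 2 always fails when $p=1$, because $P(z)e=zP(z)\Psi_1e$ whenever $e_x=0$. Section 3.3 shows that the conclusion can then fail too. The next two subsections allow echoes and restrict the innovation law instead.

### 2.4 Independent non-normal shocks

Let $\varepsilon_t=A\xi_t$, where $A$ is nonsingular and the components $\xi_{i,t}$ are independent. Write $P^{(i)}(z)$ and $Q^{(i)}(z)$ for the $i$th columns of $P(z)A$ and $Q(z)A$. Shock $i$ reaches the regressors after
$$d_i=\inf\{j:P_j^{(i)}\ne0\}\in\{0,1,\ldots,\infty\}$$
periods.

Let $\psi_i$ be the log characteristic function of $\xi_{i,t}$ near zero. We call the laws *unrelated* if no function $\sum_ia_i\psi_i(\kappa_i\tau)$, with real $a\ne0$ and real $\kappa_i\ne0$, is a polynomial near $\tau=0$. For example, Student laws with distinct degrees of freedom $n_i>2$ are unrelated. The first nonanalytic term of $\psi_i$ is a multiple of $|\tau|^{n_i}$, times $\log|\tau|$ if $n_i$ is even, and the term of lowest order cannot cancel.

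**Theorem 3 (Independent shocks).** *Suppose Assumption 1 holds with $\varepsilon_t=A\xi_t$ as above.*

**(i)** *If the laws are unrelated, then $PP$ holds if and only if*
$$Q^{(i)}_j=0\quad\text{for all } i \text{ and all } j\ge d_i.\tag{3}$$
*Condition (3) implies $GEXOG$ and independence of $\varepsilon_{x,t}$ and $\varepsilon_{u,t}$. If $N=1$, it implies that either $BD$ holds or the errors are i.i.d.*

**(ii)** *If the VAR is regular and no $\xi_{i,t}$ is normal, then $PP$ implies $BD$ and is equivalent to strict exogeneity. The laws need not be unrelated.*

*Proof.* See Appendix A.4.

**Remark 1.** Condition (3) says that each shock leaves the errors before it reaches the regressors. This is the mechanism of overlapping forecast errors. The proof that (3) is equivalent to $PP$ uses only (1), with $P(z)$ rational and both filters summable. That equivalence therefore extends to noninvertible VARMA systems with any finite number of shocks.

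### 2.5 Infinitely divisible innovations

Common volatility makes the components of an innovation dependent. To allow for this, let $\varepsilon_t$ be infinitely divisible, with log characteristic function
$$\psi(b)=-\tfrac12b'\Sigma_Gb+\int\{\exp(\mathrm ib'e)-1-\mathrm ib'e\}\,\Lambda(de).\tag{4}$$
Here $\Sigma_G$ is the Gaussian covariance, $\Lambda$ is the Lévy measure, and $\Sigma=\Sigma_G+\int ee'\Lambda(de)$.

**Theorem 4 (Infinitely divisible innovations).** *Suppose Assumption 1 and (4) hold.*

**(i)** *If $\Sigma_G=0$ and $\Lambda\{e:e_x=0\}=0$, then $PP$ implies*
$$Q_j\Sigma P_i'=0\quad\text{for all }0\le i\le j,\tag{5}$$
*and (5) implies $GEXOG$. If the law is also elliptical, then (5) is equivalent to $PP$.*

**(ii)** *If the VAR is regular and no nonzero linear combination of $\varepsilon_t$ is normal, then $PP$ implies $BD$ and is equivalent to strict exogeneity.*

*Proof.* See Appendix A.5.

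$CPP$ requires the sums $\sum_iQ_{i+h}\Sigma P_i'$ to vanish for $h\ge0$. Condition (5) requires every term to vanish.

The multivariate $t$ and generalized hyperbolic laws with finite variance satisfy the distributional conditions of both parts. They are laws of a nondegenerate Brownian motion run to an independent, infinitely divisible time without drift (Grosswald, 1976; Barndorff-Nielsen and Halgreen, 1977). Such laws have $\Sigma_G=0$ and an absolutely continuous Lévy measure (Sato, 1999, Theorem 30.1).

### 2.6 When does the condition cut across the hierarchy?

For $k=N=1$, the independence assumption of Moriya and Noda (2026) is the setting of Section 2.4 with $A=I_2$. Here the exceptional laws can be described exactly.

**Theorem 5.** *Let $k=N=1$. Fix independent, centered, nondegenerate variables $\varepsilon_x$ and $\varepsilon_u$ with finite variances, whose characteristic functions vanish on no interval. The following are equivalent.*

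**(a)** *Some stable VAR with this innovation law satisfies $PP$ and violates $GEXOG$.*

**(b)** *Either $\varepsilon_x$ is normal, or $\mathbb E[\varepsilon_x\mid\varepsilon_x+\kappa\varepsilon_u]$ is linear for some $\kappa\ne0$.*

*When they hold, a VAR(3) suffices.*

*Proof.* See Appendix A.6.

The second alternative in (b) holds, for instance, when the two laws agree up to scale. Thus unrelatedness in Theorem 3(i) cannot be replaced by non-normality alone.

## 3 Examples

### 3.1 The example of Moriya and Noda

Their second example is
$$x_t=\tfrac12x_{t-1}+\tfrac3{10}u_{t-1}+\varepsilon_{x,t},\qquad u_t=\tfrac15x_{t-1}-\tfrac1{10}x_{t-2}-\tfrac12u_{t-2}+\varepsilon_{u,t}.$$
Its matrix $\Psi_2$ is singular, as Theorem 1 requires. Inversion gives
$$P(z)=\frac{(1+z^2/2,\ \ 3z/10)}{(1-z/2)(1+11z^2/25)},\qquad Q(z)=\frac{(z/5,\ \ 1)}{1+11z^2/25}.$$

Suppose $P(z)e=z^dP(z)\tilde e$. Setting $z=0$ gives $e_x=0$, so the left numerator has degree at most one. The right numerator has degree at least two unless $\tilde e=0$. Hence $e=\tilde e=0$, and Assumption 2 holds.

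The rows $Q_j$ with $j\ge4$ span $\mathbb R^2$. By Theorem 2(i), these coefficients are compatible with $PP$ only if $\varepsilon_t$ is bivariate normal. This is so even if its components are allowed to be dependent.

### 3.2 Two systems outside $GEXOG$

Let $\varepsilon_x$ and $\varepsilon_u$ be independent, and put $\beta(z)=1+z^2/2$. Both systems below have $\Psi(0)=I_2$, $\det\Psi(z)=\beta(z)$ and $\Psi_{ux}\not\equiv0$. They are therefore stable VAR(3) systems in $EBD\setminus GEXOG$.

*Normal $\varepsilon_x$.* Take
$$\Psi(z)=\begin{pmatrix}\beta(z)&-2z\beta(z)\\-z&1+2z^2\end{pmatrix}.$$
With $g_t=\beta(L)^{-1}\varepsilon_{x,t}$, this gives
$$x_t=g_t+2g_{t-2}+2\varepsilon_{u,t-1},\qquad u_t=g_{t-1}+\varepsilon_{u,t}.$$
The Gaussian variable $g_s+2g_{s-2}$ is uncorrelated with $g_r$ for all $r\ge s-1$. Hence $u_t$ is independent of $(x_s)_{s\le t}$, and $PP$ holds.

*Linear regression.* Suppose $\mathbb E[\varepsilon_x\mid\varepsilon_x+\kappa\varepsilon_u]=\omega(\varepsilon_x+\kappa\varepsilon_u)$ with $\kappa\neq0$. Necessarily $0<\omega<1$. Take
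$$\Psi(z)=\begin{pmatrix}\beta(z)-\omega z^2/2&-\kappa z\beta(z)\\-(1-\omega)z/(2\kappa)&\beta(z)\end{pmatrix}.$$
With $r_t=\varepsilon_{x,t}-\omega x_t$, this gives
$$x_t=\varepsilon_{x,t}+\kappa\varepsilon_{u,t-1},\qquad u_t=\varepsilon_{u,t}+\{2\kappa\beta(L)\}^{-1}r_{t-1}.$$
The pairs $(x_t,r_t)$ are i.i.d. with $\mathbb E[r_t\mid x_t]=0$, and $\varepsilon_{u,t}$ is independent of $(x_s)_{s\le t}$. Hence $PP$ holds.

### 3.3 A regular system with exponential errors

Let $0<\rho<1$ and $0<|a|<1$. Let $I_t$ be Bernoulli($\rho$) and $E_t$ standard exponential, all independent. Define
$$u_t=\rho u_{t-1}+(1-I_t)E_t,\qquad X_t=u_{t-1}+\frac{I_tE_t}{1-\rho},\qquad x_t=ax_{t-1}+X_t.$$
The first equation is the exponential autoregression of Gaver and Lewis (1980). The construction imitates Burke's (1956) theorem on the output of a queue.

If $u_{t-1}$ is standard exponential, then for $s,\tau\ge0$,
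$$\mathbb E\exp(-sX_t-\tau u_t)=\frac1{1+s+\rho\tau}\left\{\frac{1-\rho}{1+\tau}+\frac{\rho(1-\rho)}{1-\rho+s}\right\}=\frac{1-\rho}{1-\rho+s}\cdot\frac1{1+\tau}.$$
So the stationary law of $u_t$ is exponential, and $u_t$ is independent of $X_t$. The pair $(X_t,u_t)$ is a function of $(u_{t-1},I_t,E_t)$. By induction, $u_t$ is independent of $(X_t,\ldots,X_{t-n})$ for every $n$.

After centering, this is a regular VAR(1) that satisfies $PP$ and violates $BD$. No nonzero linear combination of its innovations is normal. Thus Assumption 2 cannot be omitted from Theorem 2, and Theorems 3(ii) and 4(ii) do not extend to all non-normal laws.

## 4 Application to Multifactor Models

In a multifactor model, $x_t$ contains the factors and $\alpha$ the pricing errors. Under Assumption 1, the coefficient on $x_t$ in the population Durbin regression is $B+\Sigma_{ux}\Sigma_{xx}^{-1}$. Under $PP$, the population OLS coefficient is $B$. How a difference between the two should be read depends on the innovation law.

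With normal innovations, a difference is compatible with $PP$. By Corollary 1, the model can have $\alpha=0$ while the Durbin intercept is $-\Delta\mu_x\ne0$.

With multivariate $t$ innovations, a standard alternative for returns (Zhou, 1993), this cannot happen. Theorem 4(i) gives $PP\Rightarrow GEXOG$ for every lag order and all coefficients. The moment conditions of OLS, GLS and Durbin regression then hold at the same parameter. Within this model, a significant difference between OLS and Durbin estimates is evidence against $PP$ itself, and $PP$ cannot be invoked to prefer OLS. The same holds for independent shocks with unrelated laws.

## 5 Conclusion

In a VAR with i.i.d. innovations, present-and-past exogeneity restricts distributions as well as dynamics. In almost all regular systems of order at least two that satisfy its covariance version, it requires Gaussian errors. For the usual non-normal laws, it reduces to strict exogeneity in regular systems. Under multivariate $t$ innovations, it implies $GEXOG$ in all systems.

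These conclusions concern the conditional mean restriction. OLS consistency needs only contemporaneous orthogonality, which places no restriction on the shape of the law. We have not treated conditionally heteroskedastic innovations, and we have not parametrized the Gaussian solutions with singular $\Psi_p$.

## Appendix

We use two classical results; see Kagan, Linnik and Rao (1973). By *Marcinkiewicz's theorem*, a random variable whose log characteristic function is a polynomial near zero is normal, possibly degenerate. By *Cramér's theorem*, a finite sum of independent variables is normal only if every summand is normal.

### A.1 Proofs of Theorem 1 and Corollary 1

Let $\Gamma(h)=\mathbb E[w_tw_{t-h}']$ and $W_t=(w_t',\ldots,w_{t-p+1}')'$. Let $F$ be the companion matrix, which is invertible by regularity. For $n\ge0$, the $(p,1)$ block of $\mathbb E[W_{t+n}W_t']=F^n\mathbb E[W_tW_t']$ is $\Gamma(n-p+1)$.

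By the Cayley–Hamilton theorem, $\{\Gamma(h)\}_{h\ge1-p}$ satisfies a scalar linear recursion. It can be solved backward because $\det F\ne0$. Under $CPP$, $\Gamma_{ux}(h)=0$ for $h\ge0$, and hence for $h\ge1-p$. That is,
$$\mathbb E[u_sx_t']=0\qquad\text{for } s\ge t-p+1.\tag{A1}$$

By (A1), $x_{t-1},\ldots,x_{t-p}$ are orthogonal to $u_t,\ldots,u_{t-p}$. They drop out of the projection of $u_t$ on $W_{t-1}$, so $\Psi_{ux}\equiv0$. Thus $u_t$ is a stable regular VAR($p$), $\Psi_{xx}$ is stable, and $\eta_t$ is orthogonal to every $u_s$.

Moreover, $\nu_t$ is orthogonal to $u_s$ for all $s>t$. This statement concerns second moments, so it may be checked for a Gaussian VAR. There it follows because the Markov property of order $p$ is symmetric in time.

The regressor equation has the form $\Psi_{xx}(L)x_t=Y_t+\eta_t$, with $Y_t$ linear in $u_{t-p},\ldots,u_t$. By (A1), $Y_t$ is orthogonal to $u_{t-p+1},\ldots,u_t$. Therefore $Y_t=C\nu_{t-p}$, which is (2).

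Conversely, under (2), $x_t$ is a linear function of $(\nu_{s-p},\eta_s)_{s\le t}$. These variables are orthogonal to $u_r$ for $r\ge t$, so $CPP$ holds.

Finally,
$$\Sigma_{xu}=C\,\mathbb E[\nu_{t-p}\{\Psi_{uu}(L)u_t\}']=-C\Sigma_\nu\Psi_{uu,p}'.$$
The last two factors are nonsingular. So $\Sigma_{xu}=0$ if and only if $C=0$, which is $BD$. This proves Theorem 1.

For Corollary 1, put $u_t^*=u_t-\Delta(x_t-\mu_x)$. Then $y_t=(\alpha-\Delta\mu_x)+(B+\Delta)x_t+u^*_t$. The pair $(x_t,u_t^*)$ is a stable VAR($p$) with innovations $\varepsilon_{x,t}$ and $\varepsilon_{u,t}-\Delta\varepsilon_{x,t}$. These are jointly normal and uncorrelated, hence independent. ∎

### A.2 Preliminary lemmas

Let $\varphi$ be the characteristic function of $\varepsilon_t$, and let $\psi=\log\varphi$ near zero. Coefficients with negative indices are zero. For a finitely supported sequence $c=(c_0,c_1,\ldots)$ in $\mathbb R^k$, write
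$$\sum_sc_s'x_{-s}=\sum_jb_j'\varepsilon_{-j},\qquad b_j=b_j(c)=\sum_{s}P_{j-s}'c_s.$$

**Lemma 1.** *For any pair of the form (1) with summable coefficients, $PP$ holds if and only if, for all finitely supported $c$,*
$$\sum_jQ_j\nabla\varphi(b_j)\prod_{l\ne j}\varphi(b_l)=0.\tag{A2}$$
*In that case, for all small $c$ with a given finite support,*
$$\sum_jQ_j\nabla\psi(b_j)=0.\tag{A3}$$
*If $\varphi$ has no zeros, (A3) holds for all finitely supported $c$.*

*Proof.* By uniqueness of Fourier transforms and a monotone class argument, $PP$ is equivalent to $\mathbb E[u_0\exp(\mathrm i\sum_sc_s'x_{-s})]=0$ for all $c$. By independence over time, this is (A2). Since $\sum_l|1-\varphi(b_l)|<\infty$, the product $\prod_l\varphi(b_l)$ is nonzero when no factor vanishes. Dividing by it gives (A3). ∎

When $P(z)$ is rational, the sum in (A3) can be made finite. Choose a scalar polynomial $\delta$ with $\delta(0)=1$ such that $\bar P(z)=\delta(z)P(z)$ is a polynomial, of degree at most $n$, say. $PP$ remains true when $x_t$ is replaced by $\delta(L)x_t$. So (A3) holds with $\bar P$ in place of $P$, and only finitely many $b_j$ are then nonzero. Under Assumption 1 we may take $\delta=\det\Psi$ and $n=(m-1)p$.

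**Lemma 2.** *Let $M_0,\ldots,M_r$ be matrices with the same number of columns, and let $f_0,\ldots,f_r$ be continuous near zero. Suppose that $\sum_lf_l(M_lc)=0$ for all small $c$. If the row space of $M_0$ meets that of each $M_l$, $l\ge1$, only at zero, then $f_0$ is a polynomial near zero on the range of $M_0$.*

*Proof.* The hypothesis says that $\ker M_0+\ker M_l$ is the whole space. Given $v_1,\ldots,v_r$ in the range of $M_0$, we can therefore choose $h_l\in\ker M_l$ with $M_0h_l=v_l$. Differentiate the identity, in the sense of distributions, along $h_1,\ldots,h_r$. Every term with $l\ge1$ disappears. Hence all derivatives of order $r$ of $f_0$ along the range of $M_0$ vanish near zero. ∎

For a regular system (2), put $X_t=\Psi_{xx}(L)x_t$, with transfer function $P^X(z)=\Psi_{xx}(z)P(z)$. Write $\nu_{t-p}=H(L)u_t$, where $\deg H\le p$. In the innovation coordinates $(\eta,\varepsilon_u)$,
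$$P^X(z)=(I_k,\ R(z)),\qquad R(z)=CH(z)\Psi_{uu}(z)^{-1}.\tag{A4}$$
In particular, $\det\Psi_{uu}(z)\,P^X(z)$ is a polynomial of degree at most $Np$.

**Lemma 3.** *Suppose the VAR is regular and $PP$ holds.*

*(a) $PP$ also holds for the regressor $X_t$ and the error $\sum_{j\ge0}P^X_{j+p}\varepsilon_{t-j}$.*

*(b) If $P^X(z)$ is a polynomial, then $BD$ and strict exogeneity hold.*

*Proof.* (a) We have $X_p=C\nu_0+\eta_p$, and $\nu_0$ is linear in $u_0,\ldots,u_p$. By iterated expectations, $\mathbb E[X_p\mid X_0,X_{-1},\ldots]=0$. The innovations dated after $0$ contribute nothing to this expectation, which proves (a).

(b) Since $\Psi_{uu,p}$ is nonsingular, $R(z)$ is bounded as $|z|\to\infty$. A polynomial $R$ is thus constant, so $C\nu_{t-p}=R_0\varepsilon_{u,t}$. Taking covariances with $u_{t-p}$ gives $C\Sigma_\nu=0$, and $BD$ follows.

Now $\varepsilon_{x,0}$ is a function of $(x_s)_{s\le0}$, so $\mathbb E[\varepsilon_{u,0}\mid\varepsilon_{x,0}]=\mathbb E[u_0\mid\varepsilon_{x,0}]=0$. Under $BD$, $x$ is a filter of $\varepsilon_x$ and $u$ is a filter of $\varepsilon_u$. Independence over time then gives strict exogeneity. ∎

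### A.3 Proof of Theorem 2

**(i)** Use (A3) with $\bar P$ and $n=(m-1)p$. Fix $j\ge2n$, and let $c$ be supported on $\{0,\ldots,j+n\}$. The row space of the map $c\mapsto b_l$ consists of the sequences $(\bar P_{l-s}e)_{0\le s\le j+n}$, $e\in\mathbb R^m$. These are supported in $[l-n,l]$.

If $|l-j|>n$, the supports for $l$ and $j$ are disjoint. If $0<|l-j|\le n$, both supports lie in $[0,j+n]$. A common element of the two row spaces then gives $\bar P(z)e=z^{j-l}\bar P(z)\tilde e$, so it is zero by Assumption 2. The same assumption shows that $\bar P(z)e\equiv0$ only for $e=0$. Thus $c\mapsto b_j$ is onto $\mathbb R^m$.

By Lemma 2, $Q_j\nabla\psi$ is a polynomial near zero. Let $a'$ be any linear combination of rows of the $Q_j$, $j\ge2n$. Then $\frac{d}{d\tau}\psi(\tau a)=a'\nabla\psi(\tau a)$ is a polynomial near zero. By Marcinkiewicz's theorem, $a'\varepsilon_t$ is normal.

**(ii)** For sufficiency, note that the process $u$ is Gaussian and independent of the process $\eta$. Hence $u_t$ is independent of $(\nu_{s-p},\eta_s)_{s\le t}$, and so of $(x_s)_{s\le t}$.

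For necessity, Theorem 1 gives (2). Write $u_t=\sum_jU_j\varepsilon_{u,t-j}$. For every $J$,
$$\bigcap_{j\ge J}\ker U_j=\{0\},\tag{A5}$$
because the recursion $U_j=\sum_i\Psi_{uu,i}U_{j-i}$ can be solved backward to $U_0=I_N$. By part (i) and (A5), $\varepsilon_{u,t}$ is normal.

It remains to prove independence. Let $\varphi(\tau,v)$ be the characteristic function of $(\eta_t,\varepsilon_{u,t})$, and define
$$D(\tau,v)=\nabla_v\varphi(\tau,v)+\Sigma_{uu}v\,\varphi(\tau,v).$$
Normality of $\varepsilon_{u,t}$ implies that $D(0,v)=0$ and that $D(\tau,\cdot)$ is real analytic for every $\tau$.

Apply (A2) with regressor $X_t$ and error $u_t$. By (A4),
$$b_j=(c_j,v_j),\qquad v_j=\sum_{s\le j}R_{j-s}'c_s.$$
$CPP$ gives $\sum_jU_j\Sigma_{uu}v_j=0$. Multiply this by $\prod_l\varphi(b_l)$ and add it to (A2) to obtain
$$\sum_jU_jD(b_j)\prod_{l\ne j}\varphi(b_l)=0.$$

Take $c_0,\ldots,c_{J-1}$ small, $c_J=\tau$ arbitrary, and $c_s=0$ for $s>J$. Terms with $j>J$ vanish. The factors $\varphi(b_l)$ with $l<J$ are nonzero, and those with $l>J$ are Gaussian with a positive product. Therefore
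$$U_JD(b_J)+\varphi(b_J)\sum_{j<J}\frac{U_jD(b_j)}{\varphi(b_j)}=0.$$
The last sum does not depend on $\tau$. At $\tau=0$ we have $D(b_J)=0$ and $\varphi(b_J)>0$, so the sum is zero. Thus $U_JD(\tau,v_J)=0$ for every $\tau$.

The matrices $R_1,R_2,\ldots$ have no common null vector $e_u\ne0$. Otherwise $e=(-R_0e_u,e_u)$ would satisfy $P^X(z)e\equiv0$, contrary to Assumption 2. So for all large $J$, the vector $v_J$ covers a neighborhood of $R_0'\tau$ as $c_0,\ldots,c_{J-1}$ vary.

By analyticity, $U_JD\equiv0$ for all large $J$, and (A5) gives $D\equiv0$. Solving this differential equation yields $\varphi(\tau,v)=\varphi(\tau,0)\exp(-v'\Sigma_{uu}v/2)$, which is independence.

**(iii)** Assumption 2 holds for $P$ if and only if it holds for $P^X$. By the degree bound after (A4), an identity with $d>Np$ forces both sides to vanish. Such identities are already excluded by the case $d=1$ with $\tilde e=0$. Assumption 2 therefore consists of finitely many full-rank conditions on matrices whose entries are rational in $(\Psi_{uu,1},\ldots,\Psi_{uu,p},\Sigma_{uu},C)$. It suffices to find one point at which they all hold.

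Take uncorrelated scalar AR($p$) errors with polynomials $\beta_1,\ldots,\beta_N$ whose $Np$ roots are distinct real numbers greater than one. Let the first row of $C$ consist of ones. The first coordinate of $P^X(z)e$ is
$$e_{\eta,1}+\sum_ie_{u,i}\,\frac{z^p\beta_i(1/z)}{\beta_i(z)}.$$
Compare residues in $P^X(z)e=z^dP^X(z)\tilde e$. This gives $e_{u,i}=z_0^d\tilde e_{u,i}$ at every root $z_0$ of $\beta_i$. Since $p\ge2$, it follows that $e_u=\tilde e_u=0$. Then $e_\eta\equiv z^d\tilde e_\eta$ forces $e_\eta=\tilde e_\eta=0$. ∎

### A.4 Proof of Theorem 3

For $\ell\ge0$, partition the shocks with $d_i<\infty$ into *$\ell$-classes*. Two shocks are in the same class if their series $z^{-d_i}P^{(i)}(z)$ are proportional modulo $z^{\ell+1}$. Within a class, write $z^{-d_i}P^{(i)}(z)\equiv\kappa_i\pi(z)$ modulo $z^{\ell+1}$, with $\kappa_i\ne0$.

**Lemma 4.** *Let a pair (1) with summable coefficients, rational $P$ and independent shocks satisfy $PP$. For every $\ell$ and every $\ell$-class $G$, the function*
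$$\sum_{i\in G}Q^{(i)}_{d_i+\ell}\,\psi_i'(\kappa_i\tau)$$
*is a polynomial near zero. Here $\psi_i'$ is the derivative of $\psi_i$.*

*Proof.* Passing from $P$ to $\bar P$ changes neither the delays, the classes nor the $\kappa_i$. Let $c$ be supported on $\{0,\ldots,\ell+n\}$. Since $\psi_i'(0)=0$, (A3) becomes the finite sum
$$\sum_{i:d_i<\infty}\ \sum_{h\ge0}Q^{(i)}_{d_i+h}\,\psi_i'(\lambda_{ih}(c))=0,\qquad \lambda_{ih}(c)=\sum_sc_s'\bar P^{(i)}_{d_i+h-s}.$$
If $h\le\ell+n$, the last vector on which $\lambda_{ih}$ depends is $c_h$. If $h>\ell+n$, it depends only on vectors $c_s$ with $s>\ell$. Hence $\lambda_{ih}$ is a nonzero multiple of the common form of $G$ exactly when $h=\ell$ and $i\in G$. Combine these terms into $f_0$ and apply Lemma 2. ∎

**(i)** Under $PP$, integrate the function in Lemma 4 coordinate by coordinate. Unrelatedness gives (3). Conversely, under (3), $u_t$ and $(x_s)_{s\le t}$ are functions of disjoint sets of independent shocks, so $PP$ holds.

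Assume (3), and let $I_0=\{i:d_i=0\}$. Shocks in $I_0$ never affect $u$, and the other shocks do not enter $\varepsilon_{x,t}$. Since $A$ is nonsingular, it is block diagonal after its columns are reordered. So $\varepsilon_{x,t}$ and $\varepsilon_{u,t}$ are independent, and the $ux$ block of $\Psi(z)^{-1}$ is zero. This gives $GEXOG$.

If $N=1$ and $BD$ fails, then $\varepsilon_u$ has a finite delay. By (3), $1/\Psi_{uu}(z)$ is a polynomial, so $\Psi_{uu}\equiv1$.

**(ii)** Apply Lemma 4 to the pair in Lemma 3(a). There are finitely many shocks, so the partition is the same for all large $\ell$. Within each of these final classes, $z^{-d_i}P^{X,(i)}(z)=\kappa_i\pi(z)$ exactly. For large $\ell$, the polynomial in Lemma 4 is therefore
$$\pi_{\ell+p}\sum_{i\in G}\kappa_i\psi_i'(\kappa_i\tau).$$
The sum is the derivative of the log characteristic function of $\sum_{i\in G}\kappa_i\xi_{i,t}$. By the theorems of Cramér and Marcinkiewicz, it is not a polynomial. Hence $\pi_{\ell+p}=0$ for all large $\ell$. Every column of $P^X(z)A$ is thus a polynomial, and Lemma 3(b) applies. Strict exogeneity always implies $PP$. ∎

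### A.5 Proof of Theorem 4

We carry the Lévy measure to the space of paths, as is standard for infinitely divisible moving averages (Rajput and Rosiński, 1989). Define
$$\gamma_j(e)=(P_je,P_{j-1}e,\ldots,P_0e,0,0,\ldots),$$
with positions numbered from zero. Then $b_j'e=\langle c,\gamma_j(e)\rangle$.

Assume $PP$. Since $\varphi$ has no zeros, (A3) holds for all finitely supported $c$. Insert (4) and differentiate with respect to $c_s$:
$$\sum_j\int Q_je\,(P_{j-s}e)'\exp\{\mathrm i\langle c,\gamma_j(e)\rangle\}\,\Lambda(de)=-\sum_jQ_j\Sigma_GP_{j-s}'.$$
The differentiation is justified by $\int|e|^2\Lambda(de)<\infty$ and summability of the filters.

The left side is the Fourier transform of a finite matrix-valued measure on $(\mathbb R^k)^{\mathbb N}$. It does not depend on $c$, so the measure is concentrated at the zero path. But the weight $P_{j-s}e$ vanishes when $\gamma_j(e)=0$. The measure is therefore zero. For every $s\ge0$ and every bounded measurable $g$,
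$$\sum_j\int Q_je\,(P_{j-s}e)'\,g(\gamma_j(e))\,\Lambda(de)=0.\tag{A6}$$

**(i)** Since $P_0e=e_x\ne0$ for $\Lambda$-almost every $e$, the last nonzero coordinate of $\gamma_j(e)$ is at position $j$. Let $g$ be the indicator that the last nonzero coordinate is at a given position $j$. Then (A6) gives $Q_j\Sigma P_{j-s}'=0$, which is (5).

The case $i=j=0$ of (5) gives $\Sigma_{ux}=0$. The cases $i=0$, $j\ge1$ then show that the $ux$ block of $\Psi(z)^{-1}$ vanishes. Hence $GEXOG$ holds.

For an elliptical law with finite variance, conditional means given linear functions are linear. So (5) implies $\mathbb E[Q_j\varepsilon\mid P_0\varepsilon,\ldots,P_j\varepsilon]=0$. The path $(x_s)_{s\le0}$ is a function of $\{P_i\varepsilon_{-j}:0\le i\le j\}$. Independence over $j$ now gives $PP$.

**(ii)** Apply (A6) to the pair in Lemma 3(a), and put $n=Np$. By the degree bound after (A4), the coefficients $P_i^X$ with $i>n$ obey a scalar recursion of order $n$. So there are scalars $a_0,\ldots,a_{n-1}$ such that
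$$P^X_{j+p}=\sum_{s<n}a_sP^X_{j-s}\qquad\text{for all }j\ge n.$$

Let $g$ be the indicator that the path has a nonzero coordinate at some position $\ge n$. Only $j\ge n$ then contribute to (A6). Multiply by $a_s$, sum over $s$ and take the trace:
$$\sum_{j\ge n}\int|P^X_{j+p}e|^2\,g(\gamma_j(e))\,\Lambda(de)=0.$$
If $P^X(z)e\not\equiv0$, then $g(\gamma_j(e))=1$ for all large $j$. Hence $P^X(z)e$ is a polynomial for $\Lambda$-almost every $e$.

The vectors $e$ with this property form a subspace. If it were proper, a nonzero vector $a$ orthogonal to it would make $a'\varepsilon_t$ normal, by (4). So $P^X$ is a polynomial, and Lemma 3(b) applies. ∎

### A.6 Proof of Theorem 5

Section 3.2 shows that (b) implies (a), with $p=3$. For the converse, assume (a) and let $\varepsilon_x$ be non-normal. Index the two shocks by $x$ and $u$. We have $d_x=0$, $P^{(x)}_0=1$ and $Q^{(x)}\not\equiv0$.

Choose $\ell$ with $Q^{(x)}_\ell\ne0$. By Lemma 4 and Marcinkiewicz's theorem, both shocks must lie in the same $\ell$-class, and $\varepsilon_u$ must be non-normal. In particular, $d=d_u$ is finite. Put $\kappa=P^{(u)}_d\neq0$, and for $h\ge0$ define
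$$\zeta_h=\varepsilon_{x,-h}+\kappa\varepsilon_{u,-h-d},\qquad r_h=Q^{(x)}_h\varepsilon_{x,-h}+Q^{(u)}_{h+d}\,\varepsilon_{u,-h-d}.$$
The pairs $(\zeta_h,r_h)$ are independent, and $u_0=\sum_hr_h+\sum_{j<d}Q_j^{(u)}\varepsilon_{u,-j}$. We claim that for some $h$, $r_h\ne0$ and $\mathbb E[r_h\mid\zeta_h]=0$.

*Case 1: $P^{(u)}(z)=\kappa z^dP^{(x)}(z)$.* The function $P^{(x)}$ has no zeros in the closed unit disk, because $\Psi(z)^{-1}$ is nonsingular there. Inverting this filter shows that $\zeta_\ell$ is a function of $(x_s)_{s\le0}$. Hence $\mathbb E[r_\ell\mid\zeta_\ell]=\mathbb E[u_0\mid\zeta_\ell]=0$.

*Case 2: otherwise.* The $h$-classes are singletons for large $h$. Both shocks are non-normal, so Lemma 4 gives $r_h=0$ for large $h$. Take the last $h$ with $r_h\ne0$. Then $x_{-h}=\zeta_h+V$, where $V$ is a series in $\varepsilon_{x,-j}$ and $\varepsilon_{u,-j-d}$ with $j>h$. It is independent of $(u_0,\zeta_h)$, and so
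$$0=\mathbb E[u_0\exp(\mathrm i\tau x_{-h})]=\mathbb E[r_h\exp(\mathrm i\tau\zeta_h)]\;\mathbb E\exp(\mathrm i\tau V).$$
The last factor is an absolutely convergent product of characteristic functions. On a bounded interval only finitely many of them can vanish, each on a nowhere dense set. The first factor is therefore zero on a dense set, and by continuity it is zero everywhere. This proves the claim.

The variables $r_h$ and $\zeta_h$ are nonzero and uncorrelated, so they span the same space as $\varepsilon_{x,-h}$ and $\varepsilon_{u,-h-d}$. Write $\varepsilon_{x,-h}=\omega\zeta_h+\tilde\omega r_h$. Then $\mathbb E[\varepsilon_{x,-h}\mid\zeta_h]=\omega\zeta_h$, which is (b). ∎
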